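\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper, total={6.3in, 8.8in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Approximation via Four Optimal Transport Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many optimal transport maps must be composed to represent an arbitrary map of $\R^d$, for every $d\geq 2$. Convex potential flows stack such maps, each realized as the gradient of an input-convex neural network. One layer can approximate any distribution, but the depth needed to approximate any \emph{map} was unknown. We prove that four invertible layers are dense in $L^p$, and that three layers of any size stay a positive distance away from $x\mapsto -x$. We also solve the exact problem. Every square-integrable map is almost everywhere a composition of five optimal transport maps, and of six if each factor must be the unique solution of its transport problem. Neither number can be lowered. This gives a nonlinear counterpart of Ballantine's theorem on products of five positive definite matrices. Our lower bounds rest on the fact that a composition of two optimal transport maps has nonnegative divergence.
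\end{abstract}

\section{Introduction}

We study the problem of representing a map $F:\R^d\to\R^d$ by optimal transport layers. Given an input distribution $\sigma$, we want convex functions $\varphi_1,\dots,\varphi_k$ such that
\begin{equation}\label{eq:model}
    F\approx \nabla\varphi_k\circ\cdots\circ\nabla\varphi_1
\end{equation}
on inputs drawn from $\sigma$. Models of this form are used as normalizing flows \cite{CPFlow} and as discretizations of Wasserstein gradient flows \cite{Mokrov,AlvarezMelis}, with each $\varphi_j$ an input-convex neural network (ICNN) \cite{ICNN}. A similar structure appears in single-cell biology, where the long-range fate of a cell is inferred by composing optimal couplings between consecutive snapshots \cite{WOT}.

If only the output distribution matters, Brenier's theorem \cite{Brenier} shows that one layer is enough. Regression, representation learning and trajectory inference ask for more, because they depend on which input goes to which output. A single layer is monotone, and in one dimension so is every composition of layers. In higher dimensions a composition of convex gradients need not be a gradient, so depth adds expressive power. This raises the question of whether some fixed depth is universal and, if so, which. To our knowledge, no bound on the depth was known for nonlinear maps.

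We answer this question for every $d\geq2$. Table \ref{table:depth} lists the results. Each number is both sufficient and necessary, and none depends on the dimension. In particular, each of the first four layers strictly enlarges the class of maps that can be approximated, and further layers add nothing to it.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}\hline
Task & Layers & Reference \\ \hline
Interpolate any finite data set & 3 & Proposition \ref{prop:finite} \\ \hline
Approximate any map in $L^p(\sigma)$ & 4 & Theorems \ref{thm:four} and \ref{thm:three} \\ \hline
Factor any map into optimal maps & 5 & Theorems \ref{thm:exact} and \ref{thm:sharp} \\ \hline
Factor any map into uniquely optimal maps & 6 & Theorems \ref{thm:exact} and \ref{thm:sharp} \\ \hline
\end{tabular}
\caption{Minimal number of optimal transport layers in dimension $d\geq2$.}\label{table:depth}
\end{table}

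Our constructions are short. They encode the input on one line and the output on an orthogonal line, between which the quadratic cost has no preference. Most of the work is in the lower bounds, which must allow layers of unbounded size and condition number, as well as singular intermediate distributions.

\subsection{Related Work}

ICNNs were introduced in \cite{ICNN}, shown to approximate convex functions in \cite{ICNNua}, and used to learn transport maps in \cite{Makkuva}. Convex potential flows are due to \cite{CPFlow}, which proves that one layer is universal for distributions and approximates the optimal map. That result does not address maps that are not gradients.

For other invertible architectures, universality for maps is well studied. Diffeomorphisms are dense in $L^p$ when $d\geq2$ \cite{BrenierGangbo}, and they can in turn be approximated by coupling flows \cite{Teshima} and neural ODEs \cite{Ishikawa,Geshkovski}. In these results the number of layers, or of switches of the control, depends on the target. For affine couplings, \cite{Koehler} obtains constant depth for linear maps and for distributions. Brenier's polar factorization \cite{Brenier}, implemented with neural networks in \cite{Vesseron}, writes a nondegenerate map as a convex gradient composed with a measure-preserving map, but it leaves the second factor unrestricted.

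The closest earlier work treats the linear case. Ballantine \cite{Ballantine} proved that every real matrix with positive determinant is a product of five symmetric positive definite matrices, and that $-I$ needs five in even dimension. Abdelgalil and Georgiou \cite{Holonomy,Factorization} interpret such products as successive optimal transports between Gaussians, and study the rearrangement of particles that a cycle of transports produces. We find the same constant for arbitrary maps. The matrix theorem implies neither of our bounds, since factorizations of the Jacobian need not integrate to maps, and a linear map may have nonlinear factors.

Several of our tools have known ancestors. Lemma \ref{lem:div} is a weak form of the inequality $\operatorname{tr}(AB)\geq0$ for positive semidefinite matrices, which is also what obstructs four factors in the linear case. Storing a vector in the digits of one number is the idea behind Kolmogorov's superposition theorem \cite{Kolmogorov}. We extend convex functions by suprema of tangent planes, as in \cite{AzagraMudarra}. Lemma \ref{lem:single} says that certain singular measures are regular in the sense studied in \cite{Gigli}, and its special case $w=\varphi^*$ is related to the disintegration theorem of \cite{CaravennaDaneri}.

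\section{Background: Optimal Transport}

Throughout, $d\geq2$, all maps are Borel, $|\cdot|$ is the Euclidean norm, and $B_r$ is the open ball of radius $r$ about the origin. We write $\PC_2(\R^d)$ for the probability measures with finite second moment and $T_\sharp\rho$ for the pushforward of $\rho$ by $T$. We call $\sigma\in\PC_2(\R^d)$ a \textit{reference measure} if it has the same null sets as Lebesgue measure restricted to a nonempty open convex set $\Omega$. Examples are the standard Gaussian and the uniform measure on a cube. We fix such a pair $(\sigma,\Omega)$.

Convex functions are proper and lower semicontinuous, and may take the value $+\infty$. We denote the conjugate by $\varphi^*$ and the subdifferential by $\partial\varphi$. We use the following facts (see \cite{Rockafellar}, Sections 10 and 23--25).
\begin{enumerate}[label=(C\arabic*)]
    \item The graph of $\partial\varphi$ is closed. The conditions $p\in\partial\varphi(x)$, $x\in\partial\varphi^*(p)$ and $\varphi(x)+\varphi^*(p)=\ip{x}{p}$ are equivalent.
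    \item We have $\partial\varphi(x)=\{p\}$ if and only if $\varphi$ is finite near $x$ and differentiable at $x$ with gradient $p$. In that case $p_n\to p$ whenever $x_n\to x$ and $p_n\in\partial\varphi(x_n)$. On an open set where it is finite, $\varphi$ is locally Lipschitz and differentiable almost everywhere.
    \item A locally uniformly bounded sequence of convex functions on an open convex set $U$ has a locally uniformly convergent subsequence. If $\varphi_n\to\varphi$ locally uniformly on $U$, $\varphi$ is differentiable at $x\in U$, $x_n\to x$ and $p_n\in\partial\varphi_n(x_n)$, then $p_n\to\nabla\varphi(x)$.
\end{enumerate}

A coupling $\pi$ of $\rho,\nu\in\PC_2(\R^d)$ is \textit{optimal} if it minimizes $\int|x-y|^2\,d\pi(x,y)$ among all couplings.

\begin{theorem}\label{thm:KS}
(Theorem 2.12 in \cite{Villani}) A coupling of $\rho,\nu\in\PC_2(\R^d)$ is optimal if and only if it is concentrated on the graph of $\partial\varphi$ for some convex $\varphi$.
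\end{theorem}

We call $\varphi$ a \textit{potential}. Every other optimal coupling is concentrated on the same graph. Indeed, $\varphi$ and $\varphi^*$ are integrable by (C1), and the nonnegative function $\varphi(x)+\varphi^*(y)-\ip{x}{y}$ has the same integral, namely zero, under all optimal couplings. Hence, if $\varphi$ is differentiable $\rho$-a.e.\ and $\nabla\varphi\in L^2(\rho)$, then $(\Id,\nabla\varphi)_\sharp\rho$ is the only optimal coupling of its marginals.

\subsection{Chains of Optimal Maps}

\begin{definition}
A map $T\in L^2(\rho;\R^d)$ is \textit{optimal} for $\rho\in\PC_2(\R^d)$ if $(\Id,T)_\sharp\rho$ is an optimal coupling. It is \textit{uniquely optimal} if no other coupling of $\rho$ and $T_\sharp\rho$ is optimal. A \textit{chain} of length $k$ from $\sigma$ is a sequence $T_1,\dots,T_k$ in which $T_j$ is optimal for $\rho_{j-1}$, where $\rho_0=\sigma$ and $\rho_j=(T_j)_\sharp\rho_{j-1}$. The chain \textit{represents} $F$ if $F=T_k\circ\cdots\circ T_1$ holds $\sigma$-a.e.
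\end{definition}

The identity is uniquely optimal, so a chain can always be lengthened. A potential $\varphi$ of $T_1$ is finite a.e.\ on $\Omega$, hence on all of $\Omega$ by convexity, and $T_1=\nabla\varphi$ a.e.

We say that $T$ is \textit{invertible} for $\rho$ if $S\circ T=\Id$ holds $\rho$-a.e.\ for some map $S$. By the Lusin--Souslin theorem, it is enough that $T$ be injective on a Borel set of full measure. If $T$ is optimal for $\rho$, then $S$ is optimal for $T_\sharp\rho$, since it induces the transposed coupling. Moreover, $S$ is invertible for $T_\sharp\rho$, with left inverse $T$.

Suppose that a chain represents a map $F$ with left inverse $F^{-1}$. Then $T_j$ has the left inverse
\[
    S_j=T_{j-1}\circ\cdots\circ T_1\circ F^{-1}\circ T_k\circ\cdots\circ T_{j+1}.
\]
We obtain the \textit{reversed chain} $S_k,\dots,S_1$ from $F_\sharp\sigma$, which satisfies
\begin{equation}\label{eq:reverse}
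    S_{j+1}\circ\cdots\circ S_k\circ F=T_j\circ\cdots\circ T_1\qquad\sigma\text{-a.e.}
\end{equation}

\section{Convex Potential Flows}

We now define the network model, following \cite{ICNN,CPFlow}.

\begin{definition}
A \textit{softplus ICNN} is a feedforward network $h:\R^d\to\R$ with activation $t\mapsto\log(1+e^t)$, in which the output and every preactivation is an affine function of the input plus a nonnegative combination of earlier neurons. A \textit{layer} is a map $\nabla h+\alpha\,\Id$, where $h$ is a softplus ICNN and $\alpha>0$. A \textit{flow of depth $k$} is a composition of $k$ layers. We denote by $\CC_k$ the closure of the flows of depth $k$ under convergence in $\sigma$-measure.
\end{definition}

A layer is the gradient of a smooth strongly convex function, so every flow is a diffeomorphism of $\R^d$. Since a layer $L$ is continuous,
\begin{equation}\label{eq:post}
    G\in\CC_k\quad\Longrightarrow\quad L\circ G\in\CC_{k+1}.
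\end{equation}

We will use a construction from \cite{ICNNua,CPFlow}. Given affine functions $\ell_1,\dots,\ell_N$ and $\tau>0$, set
\begin{equation}\label{eq:softmax}
    h_1=\ell_1,\qquad h_{i+1}=\ell_{i+1}+\tau\log\big(1+e^{(h_i-\ell_{i+1})/\tau}\big).
\end{equation}
Then $h_N$ is a softplus ICNN with $N-1$ neurons, and it equals $\tau\log\sum_i e^{\ell_i/\tau}$. It is therefore within $\tau\log N$ of $\max_i\ell_i$, and its gradient is a convex combination of the slopes $\nabla\ell_i$.

For absolutely continuous $\rho$, the first claim below is essentially in \cite{CPFlow}. We need it for singular measures, where the potential may fail to be differentiable on a set of full measure.

\begin{proposition}\label{prop:ICNN}
Let $\rho$ be a finite Borel measure, let $\varphi$ be convex, and assume $T(x)\in\partial\varphi(x)$ for $\rho$-a.e.\ $x$. Then there are softplus ICNNs whose gradients converge to $T$ in $\rho$-measure. If $|T|\leq R$ holds $\rho$-a.e., the gradients can be taken bounded by $R+1$ on $\R^d$.
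\end{proposition}

\begin{proof}
Let $\delta\in(0,1)$. By Lusin's theorem, there is a compact set $K$ with $\rho(\R^d\setminus K)<\delta$ on which $T$ is continuous and the assumptions hold everywhere. The subgradient inequality shows that $\varphi$ is Lipschitz on $K$. Choose $\epsilon>0$ with $\epsilon|q|\leq\delta$ on $K$, and define
\[
    \ell_q(x)=\varphi(q)+\tfrac{\epsilon}{2}|q|^2+\ip{T(q)+\epsilon q}{x-q},\qquad \psi=\max_{q\in K}\ell_q.
\]
For $x,q\in K$ we have $\ell_q(x)\leq\ell_x(x)-\frac{\epsilon}{2}|x-q|^2$, so the maximum at $x$ is attained only by $q=x$. By Danskin's theorem, $\psi$ is differentiable at $x$ with $\nabla\psi(x)=T(x)+\epsilon x$.

Apply \eqref{eq:softmax} to the functions $\ell_q$, with $q$ in finer and finer finite nets of $K$ and $\tau\log N\to0$. The resulting ICNNs converge to $\psi$ locally uniformly. By (C3), their gradients converge on $K$ to $T+\epsilon\,\Id$, which is within $\delta$ of $T$. These gradients are bounded by $\max_K|T|+\delta$. Since $\delta$ was arbitrary, both claims follow.
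\end{proof}

\begin{corollary}\label{cor:closure}
A map represented by a chain of length $k$ belongs to $\CC_k$.
\end{corollary}

\begin{proof}
Set $\CC_0=\{\Id\}$. By induction, $G=T_{k-1}\circ\cdots\circ T_1$ belongs to $\CC_{k-1}$. Proposition \ref{prop:ICNN} gives layers $L_n\to T_k$ in $\rho_{k-1}$-measure, so $L_n\circ G\to T_k\circ G$ in $\sigma$-measure. Now use \eqref{eq:post}.
\end{proof}

This proof does not use moments. Thus $\CC_k$ contains every composition of $k$ subgradient selections of convex functions, and a lower bound for flows applies to any architecture of the form \eqref{eq:model}.

\subsection{Divergence of Two Layers}

A composition of two layers need not be monotone, but one scalar consequence of monotonicity survives. By a \textit{test function} on an open set $U$ we mean a nonnegative Lipschitz function with compact support in $U$. A bounded vector field $z$ has \textit{nonnegative divergence} on $U$ if
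\begin{equation}\label{eq:div}
    \int\ip{z}{\nabla\eta}\,dx\leq0\qquad\text{for every test function $\eta$ on $U$.}
\end{equation}
This property is preserved by weak-$*$ limits in $L^\infty(U)$.

\begin{lemma}\label{lem:div}
Let $\varphi$ and $w$ be convex, with $\varphi$ finite on an open convex set $U$. Let $M$ be a map such that $z=M\circ\nabla\varphi$ is essentially bounded on $U$ and $z(x)\in\partial w(\nabla\varphi(x))$ for a.e.\ $x\in U$. Then $z$ has nonnegative divergence on $U$.
\end{lemma}

\begin{proof}
Fix a test function $\eta$. First suppose that $M=\nabla h$, where $h$ is smooth and convex with bounded gradient. The mollifications $\varphi_\delta$ are smooth and convex near the support of $\eta$, where
\[
    \operatorname{div}(\nabla h\circ\nabla\varphi_\delta)=\operatorname{tr}\big(\nabla^2h(\nabla\varphi_\delta)\,\nabla^2\varphi_\delta\big)\geq0.
\]
Since $\nabla\varphi_\delta\to\nabla\varphi$ a.e., integration by parts and dominated convergence give \eqref{eq:div}.

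In general, let $\rho$ be the pushforward by $\nabla\varphi$ of Lebesgue measure on the support of $\eta$. Proposition \ref{prop:ICNN} gives uniformly bounded smooth convex gradients $\nabla h_n\to M$ in $\rho$-measure. Then $\nabla h_n\circ\nabla\varphi\to z$ in $L^1$ on the support of $\eta$, and \eqref{eq:div} passes to the limit.
\end{proof}

The hidden values of an approximating sequence of flows need not stay bounded. The next lemma lets us truncate them without losing the sign of the divergence.

\begin{lemma}\label{lem:trunc}
Let $z=\nabla w\circ\nabla\varphi$, where $\varphi$ and $w$ are smooth and strongly convex on $\R^d$. Let $K$ be a nonempty compact convex set. Then there is a field $\tilde z:\R^d\to K$ with nonnegative divergence and the following properties.
\begin{enumerate}[label=(\alph*)]
    \item If $z(x)\in K$, then $\tilde z(x)=z(x)$.
    \item Suppose $K=\{q\in C:\ip{q}{e}\leq c\}$ with $C$ convex. If $z(x)\in C$ and $\ip{z(x)}{e}\geq c$, then $\ip{\tilde z(x)}{e}=c$.
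\end{enumerate}
\end{lemma}

\begin{proof}
The conjugate $w^*$ is finite and strictly convex. Let $M(p)$ be the unique maximizer in
\[
    w_K(p)=\max_{q\in K}\big(\ip{q}{p}-w^*(q)\big).
\]
Then $w_K$ is convex and $M=\nabla w_K$, so Lemma \ref{lem:div} applies to $\tilde z=M\circ\nabla\varphi$. For $p=\nabla\varphi(x)$, the unique maximizer over all of $\R^d$ is $z(x)$, which gives (a). In (b), suppose that $\ip{\tilde z(x)}{e}<c$. A short step from $\tilde z(x)$ towards $z(x)$ then stays in $K$ and strictly increases the concave objective, a contradiction.
\end{proof}

\section{Model Depth and Approximation Results}

We begin with finite data. We call a maximum of at most $N$ affine functions an \textit{$N$-piece potential}.

\begin{proposition}\label{prop:finite}
Let $x_1,\dots,x_N\in\R^d$ be distinct and let $y_1,\dots,y_N\in\R^d$. There are $N$-piece potentials $\varphi_1,\varphi_2,\varphi_3$, each affine near the points at which it is evaluated, such that
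\[
    \nabla\varphi_3\circ\nabla\varphi_2\circ\nabla\varphi_1(x_i)=y_i\qquad\text{for all }i.
\]
If $N=d+1$, the $x_i$ are affinely independent and $y_i=-x_i$, then no composition of two subgradient selections interpolates the data.
\end{proposition}

\begin{proof}
For a generic orthonormal pair $a,b$, the numbers $s_i=\ip{a}{x_i}$ are distinct, and the numbers $t_i=\ip{b}{y_i}$ satisfy $t_i=t_j$ only if $y_i=y_j$. For $\epsilon>0$, define
\begin{align*}
    \varphi_1(x)&=\max_i\big(\ip{s_ia+\epsilon t_ib}{x}-\tfrac12s_i^2\big),\\
    \varphi_2(x)&=\max_i\big(\ip{t_ib}{x}-\tfrac{\epsilon}{2}t_i^2\big),\\
    \varphi_3(x)&=\max_i\big(\ip{y_i}{x}-\tfrac12t_i^2\big).
\end{align*}
The function $r\mapsto rr_0-\frac12r^2$ has the unique maximizer $r_0$. So when $\epsilon=0$, only the piece $i=j$ of $\varphi_1$ is active at $x_j$, and this remains true for small $\epsilon>0$. For the same reason, the active pieces of $\varphi_2$ at $s_ja+\epsilon t_jb$, and of $\varphi_3$ at $t_jb$, are those with $t_i=t_j$. In each case these pieces coincide. The three gradients therefore act by
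\[
    x_j\ \mapsto\ s_ja+\epsilon t_jb\ \mapsto\ t_jb\ \mapsto\ y_j.
\]

For the second claim, suppose that $z_i\in\partial\varphi(x_i)$ and $-x_i\in\partial w(z_i)$ with $\varphi,w$ convex. Put $f_i=\varphi(x_i)$ and $g_i=w^*(-x_i)$. By (C1),
\[
    f_j-f_i\geq\ip{z_i}{x_j-x_i},\qquad g_j-g_i\geq-\ip{z_i}{x_j-x_i}.
\]
Adding gives $f_j+g_j\geq f_i+g_i$ for all $i,j$, so all of these inequalities are equalities. Hence each $z_i$ is the slope of the unique affine function taking the values $f_j$ at the points $x_j$. The $z_i$ are then equal, and no map sends them to the distinct points $-x_i$.
\end{proof}

One more layer reduces approximation to interpolation.

\begin{theorem}\label{thm:four}
Let $1\leq p<\infty$ and assume that $\sigma$ has a finite $p$-th moment. Then flows of depth four are dense in $L^p(\sigma;\R^d)$. In particular, $\CC_4$ contains every Borel map.
\end{theorem}

\textbf{Remark:} If $\Omega=(0,1)^d$ and $F$ is $\beta$-Lipschitz, we can take the points $x_i$ below to be the centers of a grid of $N=m^d$ cubes. This gives error at most $\beta\sqrt d\,N^{-1/d}$ with fewer than $4N$ neurons.

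\begin{proof}
It suffices to approximate a continuous map $F$ with compact support. Let $x_1,x_2,\dots$ be distinct and dense in $\R^d$, and let $Q_N(x)$ be a point nearest to $x$ among $x_1,\dots,x_N$. By dominated convergence, $F\circ Q_N\to F$ in $L^p(\sigma)$. Outside finitely many hyperplanes, $Q_N$ is the gradient of the $N$-piece potential
\[
    \varphi_0(x)=\max_{i\leq N}\big(\ip{x_i}{x}-\tfrac12|x_i|^2\big).
\]
Proposition \ref{prop:finite} with $y_i=F(x_i)$ now gives $F\circ Q_N=\nabla\varphi_3\circ\nabla\varphi_2\circ\nabla\varphi_1\circ\nabla\varphi_0$ a.e.

Smooth each $\varphi_j$ by \eqref{eq:softmax} and add $\frac{\tau}{2}|x|^2$. The gradients form a flow $G_\tau$ of depth four. Four applications of (C3) show that $G_\tau\to F\circ Q_N$ a.e.\ as $\tau\to0$. If $R$ bounds all the slopes, then $|G_\tau(x)|\leq4R+|x|$ for $\tau\leq1$, so the convergence holds in $L^p(\sigma)$. The last claim follows by taking $p=2$, since bounded maps are dense for convergence in measure.
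\end{proof}

The choice of an integral norm matters. In the plane, a layer turns the difference of two points by an angle in $(-\frac\pi2,\frac\pi2)$. For a flow $G$ of depth $k$, a continuous argument of $G(re_1)-G(0)$ therefore varies by less than $k\pi$ over $r\in[1,2]$. It follows that $G$ has uniform error at least $\frac12$ on $\overline{B_2}$ for the diffeomorphism that rotates $x$ by the angle $(k+1)\pi|x|^2$. We do not study uniform approximation for $d\geq3$.

\subsection{Three Layers Are Not Universal}

Since three layers fit every finite sample, one might expect that the quantizing layer can be absorbed into the next one. Our main lower bound shows that it cannot.

\begin{theorem}\label{thm:three}
The map $-\Id$ does not belong to $\CC_3$. Consequently there is $c>0$, depending only on $\sigma$, such that
\[
    \int\min\{1,|G(x)+x|\}\,d\sigma(x)\geq c
\]
for every composition $G$ of three subgradient selections of convex functions.
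\end{theorem}

\begin{proof}
The second claim follows from the first and the comment after Corollary \ref{cor:closure}. Suppose that flows $G_n=\nabla\psi_n\circ\nabla w_n\circ\nabla\varphi_n$ converge to $-\Id$ in measure. We use only that the potentials are smooth and strongly convex. This property is preserved if we replace $G_n$ by $x\mapsto(G_n(x_0+r_0x)+x_0)/r_0$, where $x_0+B_{2r_0}\subset\Omega$. After passing to a subsequence, we may thus assume that
\[
    G_n(x)\to-x\qquad\text{for a.e. }x\in B_2.
\]

The function $\chi_n=\psi_n^*$ is finite, smooth and strictly convex, and $\nabla\chi_n$ is the inverse of $\nabla\psi_n$. The output of the second layer therefore has two descriptions:
\begin{equation}\label{eq:two}
    z_n:=\nabla w_n\circ\nabla\varphi_n=\nabla\chi_n\circ G_n.
\end{equation}
This identity is preserved if we subtract the same affine function from $w_n$ and $\chi_n$, or multiply both by the same positive number. So we may assume that $\chi_n(0)=0$ and $\chi_n\geq0$, and we may still choose the scale. Put $m_n(r)=\max_{|y|\leq r}\chi_n(y)$, which is positive for $r>0$. We distinguish two cases according to the growth of $m_n$.

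\begin{enumerate}[label=(\alph*)]
\item Suppose that for some $0<r<r'<2$ the ratio $m_n(r')/m_n(r)$ is bounded along a subsequence. Scale so that $m_n(r)=1$. By (C3), a further subsequence of $\chi_n$ converges locally uniformly on $B_{r'}$ to a convex function $\chi$ with
\[
    \chi\geq0,\qquad\chi(0)=0,\qquad\max_{|y|\leq r}\chi(y)=1.
\]
Fix $r''\in(r,r')$. By \eqref{eq:two} and (C3), $z_n(x)\to\nabla\chi(-x)$ for a.e.\ $x\in B_{r''}$.

Let $K$ be a closed ball about the origin whose radius exceeds the Lipschitz constant of $\chi$ on $B_{r''}$. By Lemma \ref{lem:trunc}(a), the truncated fields $\tilde z_n$ have the same a.e.\ limit, and they are uniformly bounded. Hence $x\mapsto\nabla\chi(-x)$ has nonnegative divergence, which means that $\Delta\chi\leq0$ on $B_{r''}$ in the sense of distributions. The distributional Hessian of $\chi$ is positive semidefinite, so it must vanish. Thus $\chi$ is affine on $B_{r''}$. Since it has a minimum at the origin, it is zero there. This contradicts $\max_{|y|\leq r}\chi(y)=1$.

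\item Otherwise $m_n(r')/m_n(r)\to\infty$ for all $0<r<r'<2$. Scale so that $m_n(1)=1$. Then $\chi_n\to0$ locally uniformly on $B_1$, and \eqref{eq:two} and (C3) give
\begin{equation}\label{eq:inside}
    z_n(x)\to0\qquad\text{for a.e. }x\in B_1.
\end{equation}
We will show that just outside one boundary point of $B_1$, the fields point into the ball.

Let $v_n$ be a unit vector with $\chi_n(v_n)=1$, and pass to a subsequence with $v_n\to e$. As $v_n$ maximizes $\chi_n$ on the sphere, $\nabla\chi_n(v_n)=\gamma_nv_n$, and convexity gives $\gamma_n\geq\chi_n(v_n)-\chi_n(0)=1$. Hence $\chi_n(y)\geq1$ whenever $\ip{y}{v_n}\geq1$. For such $y$, the vector $q=\nabla\chi_n(y)$ satisfies
\[
    \ip{q}{y-y'}\geq\chi_n(y)-\chi_n(y')\geq1-\chi_n(y')\geq0\qquad\text{for all }|y'|\leq1.
\]
Taking $y'=0$ and then $y'=q/|q|$ gives $\ip{q}{y}\geq\max\{1,|q|\}$. If also $|y-e|\leq\frac12$, then
\begin{equation}\label{eq:cone}
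    \ip{q}{e}\geq\ip{q}{y}-\tfrac12|q|\geq\tfrac12\max\{1,|q|\}.
\end{equation}
Consider the open half ball
\[
    H=\{x:\ip{x}{e}<-1,\ |x+e|<\tfrac12\}\subset B_2.
\]
For a.e.\ $x\in H$, the point $y=G_n(x)$ meets both conditions when $n$ is large, and then \eqref{eq:cone} holds for $q=z_n(x)$.

Now apply Lemma \ref{lem:trunc} to $z_n$ with
\[
    C=\{q:|q|\leq1+2\ip{q}{e}\},\qquad K=\{q\in C:\ip{q}{e}\leq\tfrac12\}.
\]
The set $K$ is compact and convex, lies in $\overline{B_2}$, and contains a neighborhood of the origin. By \eqref{eq:inside}, $\tilde z_n\to0$ a.e.\ on $B_1$. By \eqref{eq:cone}, $\ip{\tilde z_n}{e}\to\frac12$ a.e.\ on $H$. A weak-$*$ limit point $z$ of $\tilde z_n$ therefore has nonnegative divergence and satisfies, almost everywhere,
\[
    |z|\leq2,\qquad z=0\ \text{ on }B_1,\qquad\ip{z}{e}=\tfrac12\ \text{ on }H.
\]

To see that this is impossible, write $x=(t-1)e+\xi$ with $\xi\perp e$. Let $b\geq0$ be a smooth function on $e^\perp$, supported in the unit ball, with integral one. For small $\delta>0$, use the test function
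\[
    \eta(x)=\big(1-|t|/\delta\big)_+\;\delta^{-2(d-1)/3}\,b\big(\xi/\delta^{2/3}\big).
\]
The derivatives in $\xi$ contribute $O(\delta\cdot\delta^{-2/3})$ to $\int\ip{z}{\nabla\eta}\,dx$. The part of the support with $t<0$ lies in $H$, and there the derivative in $t$ contributes exactly $\frac12$. The part with $t>\delta^{4/3}$ lies in $B_1$, because $|\xi|^2\leq\delta^{4/3}<2t-t^2$, and contributes nothing. On the remaining part, the derivative in $t$ contributes $O(\delta^{4/3}\cdot\delta^{-1})$. Altogether,
\[
    \int\ip{z}{\nabla\eta}\,dx=\tfrac12+O(\delta^{1/3}),
\]
which contradicts \eqref{eq:div} for small $\delta$. \qedhere
\end{enumerate}
\end{proof}

Theorems \ref{thm:four} and \ref{thm:three} determine the whole depth hierarchy. The identity is a layer, so $\CC_k\subseteq\CC_{k+1}$. By \eqref{eq:post}, equality at one depth forces equality at all larger depths. Hence
\[
    \CC_1\subsetneq\CC_2\subsetneq\CC_3\subsetneq\CC_4=\CC_5=\cdots.
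\]
In the next section, we ask for equality in \eqref{eq:model}.

\section{Exact Factorization}

The quantizer in Theorem \ref{thm:four} discards information. We replace it by an optimal map that stores its entire input in one coordinate.

\begin{lemma}\label{lem:encode}
Let $\nu\in\PC_2(\R^d)$ and let $e$ be a unit vector. There are a Lipschitz convex function $\varphi$ and a Borel set $E$ with $\nu(E)=1$ such that:
\begin{enumerate}[label=(\alph*)]
    \item for $x\in E$, $\varphi$ is differentiable at $x$ and $\partial\varphi^*(\nabla\varphi(x))=\{x\}$;
    \item the map $s(x)=\ip{\nabla\varphi(x)}{e}$ is a homeomorphism from $E$ onto its image in $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a basis of $\R^d$ whose vectors $a$ satisfy $\ip{a}{e}=1$ and $|a|\leq2$. For each basis vector, choose a countable dense set of thresholds $c\in\R$ such that the hyperplanes $\{\ip{a}{x}=c\}$ are $\nu$-null. Enumerate all the pairs as $(a_n,c_n)_{n\geq1}$, let $E$ be the complement of the hyperplanes, and set
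\[
    \varphi(x)=\sum_{n\geq1}3^{-n}\Big[\big(\ip{a_n}{x}-c_n\big)_+-(-c_n)_+\Big].
\]
The Lipschitz constants of the tails of this series tend to zero. So $\varphi$ is differentiable at each $x\in E$, and with $\beta_n(x)=\mathbf 1\{\ip{a_n}{x}>c_n\}$ we have
\[
    \nabla\varphi(x)=\sum_{n\geq1}3^{-n}\beta_n(x)a_n,\qquad s(x)=\sum_{n\geq1}3^{-n}\beta_n(x).
\]
Any two distinct points are strictly separated by one of the hyperplanes. Hence $\varphi$ is not affine on any segment, and no two points share a subgradient. By (C1), this gives (a).

The map $\beta\mapsto\sum_n3^{-n}\beta_n$ is a homeomorphism from $\{0,1\}^{\mathbb N}$ onto its image. Each $\beta_n$ is continuous on $E$. Conversely, since the thresholds are dense, the bits $\beta_n(x)$ determine each basis coordinate $\ip{a}{x}$, and finitely many of them determine it to any given accuracy. This gives (b).
\end{proof}

\begin{theorem}\label{thm:exact}
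Let $F\in L^2(\sigma;\R^d)$.
\begin{enumerate}[label=(\alph*)]
    \item $F$ is represented by a chain of six uniquely optimal maps.
    \item $F$ is represented by a chain of five optimal maps.
    \item $F$ is represented by a chain $\nabla\varphi_1,\dots,\nabla\varphi_k$, with each $\varphi_j$ convex and differentiable $\rho_{j-1}$-a.e., if and only if the restriction of $F$ to some set of full measure is continuous. In that case one can take $k=6$.
\end{enumerate}
\end{theorem}

\textbf{Remark:} The intermediate measures in our construction are singular. By (c), this cannot be avoided for general $F$, since potentials are differentiable almost everywhere with respect to absolutely continuous source measures.

\begin{proof}
Apply Lemma \ref{lem:encode} to $(\sigma,e_1)$ and to $(F_\sharp\sigma,e_2)$. Call the two gradients $u$ and $v$, the two scalar codes $s$ and $t$, and the two sets $E$ and $E'$. For $X\sim\sigma$ and $Y=F(X)$, consider the square-integrable random vectors
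\begin{equation}\label{eq:six}
    X\to u(X)\to s(X)e_1\to s(X)e_1+t(Y)e_2\to t(Y)e_2\to v(Y)\to Y.
\end{equation}
Almost surely, each is a Borel function of the previous one, because $s(X)$ determines $X$ and $t(Y)$ determines $Y$. This defines $T_1,\dots,T_6$.

\begin{enumerate}[label=(\alph*)]
\item For every arrow, one end is the image of the other under the gradient of a convex function that is almost surely differentiable there. For the first and last arrows this gradient is $u$ or $v$. For the other four it is the orthogonal projection onto $\R e_1$ or $\R e_2$. By the comment after Theorem \ref{thm:KS}, the joint law of the two ends is the unique optimal coupling of their laws.

\item Delete the middle term of \eqref{eq:six}. The laws of $s(X)e_1$ and $t(Y)e_2$ lie on orthogonal lines, so all their couplings have the same cost. Hence $T_4\circ T_3$ is optimal.

\item By (C2), a convex gradient is continuous on the set where it exists. This proves necessity.

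Conversely, let $F$ be continuous on a set of full measure, which we may take to be Borel and contained in $E\cap F^{-1}(E')$. The maps $T_1,T_2,T_4$ already have the required form. So does $T_6$, by Lemma \ref{lem:encode}(a) and (C2). By Lemma \ref{lem:encode}(b), each of $T_3$ and $T_5$ has the form $re\mapsto q(r)$, where $e$ is a unit vector, $r$ ranges over a set $\Sigma\subset\R$ of full measure, $q$ is bounded and continuous on $\Sigma$, and $\ip{q(r)}{e}=r$. Define the convex function
\[
    w(x)=\sup_{r\in\Sigma}\big(\ip{q(r)}{x}-\tfrac12r^2\big).
\]
For $r_0\in\Sigma$ and $\xi\to0$,
\[
    w(r_0e+\xi)=\tfrac12r_0^2+\sup_{r\in\Sigma}\big(\ip{q(r)}{\xi}-\tfrac12(r-r_0)^2\big)=\tfrac12r_0^2+\ip{q(r_0)}{\xi}+o(|\xi|),
\]
since only $|r-r_0|=O(|\xi|^{1/2})$ matters in the supremum. Thus $\nabla w(r_0e)=q(r_0)$. \qedhere
\end{enumerate}
\end{proof}

The chain in (b) has a completely degenerate middle step. We now show that it cannot be shortened, and that for some maps the degeneracy is forced.

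\subsection{Regularity of Invertible Chains}

After the first step of a chain the measure may be singular, so the second potential has no obvious reason to be differentiable. It turns out that invertibility of the first step supplies one. A free choice of subgradient could be made to oscillate rapidly in $x$, which Lemma \ref{lem:div} forbids.

\begin{lemma}\label{lem:single}
Let $\varphi$ be convex and finite on $\Omega$, and assume that $u=\nabla\varphi$ is invertible for $\sigma$. Then for every convex $w$, the set $\partial w(u(x))$ has at most one element for a.e.\ $x\in\Omega$.
\end{lemma}

\begin{proof}
First let $w$ be Lipschitz on $\R^d$, and let $M_0,M_1$ be Borel selections of $\partial w$. Put $z=M_0\circ u$ and $b=(M_1-M_0)\circ u$. We claim that $b=0$ a.e.

Let $S$ be a left inverse of $u$. For a Borel set $A$, let $M$ equal $M_1$ on $S^{-1}(A)$ and $M_0$ elsewhere. This is again a selection of $\partial w$, and $M\circ u=z+\mathbf 1_Ab$ a.e. Given a test function $\eta$ on $\Omega$, we apply Lemma \ref{lem:div} with $A=\{\ip{b}{\nabla\eta}>0\}$ and obtain
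\begin{equation}\label{eq:osc}
    \int\ip{b}{\nabla\eta}_+\,dx\leq D(\eta),\qquad\text{where }D(\eta)=-\int\ip{z}{\nabla\eta}\,dx.
\end{equation}
The functional $D$ is linear and nonnegative on test functions. For a coordinate $j$, the test function $\eta_k(x)=\eta(x)(1+\sin kx_j)$ is at most $2\eta$, so $D(\eta_k)\leq2D(\eta)$. Inserting $\eta_k$ in \eqref{eq:osc} gives
\[
    k\int\eta\,(b_j\cos kx_j)_+\,dx\leq2D(\eta)+2\int|b|\,|\nabla\eta|\,dx.
\]
As $k\to\infty$, the integral on the left tends to $\frac1\pi\int\eta|b_j|\,dx$, while the right side is fixed. Hence $\eta b_j=0$ a.e., and the claim follows.

For $q\in\mathbb Q^d$, let $M^q(p)$ be the point of $\partial w(p)$ nearest to $q$. This selection is Borel, since $M^q-q$ is the pointwise limit of the gradients of the Moreau envelopes of $w-\ip{q}{\cdot}$. If $\partial w(p)$ has two elements, then two of the points $M^q(p)$ differ. Applying the claim to these countably many pairs proves the lemma for Lipschitz $w$.

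For general $w$ and large integers $R$, the function $w_R(p)=\sup_{|q|\leq R}(\ip{q}{p}-w^*(q))$ is convex and Lipschitz. By (C1), $\partial w(p)\cap B_R\subseteq\partial w_R(p)$. A union over $R$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:cont}
Let $T_1,T_2$ be a chain from a reference measure, with potentials $\varphi,w$, and assume that $T_1$ is invertible. Put $z=T_2\circ T_1$. Then for all $x$ in a set $E$ of full measure,
\[
    \partial\varphi(x)=\{T_1(x)\},\qquad\partial\varphi^*(T_1(x))=\{x\},\qquad\partial w(T_1(x))=\{z(x)\}.
\]
The restriction of $z$ to $E$ is continuous.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:single} to $\varphi^*$ and to $w$, and use (C2).
\end{proof}

\subsection{Five and Six Maps Are Necessary}

Corollary \ref{cor:cont} controls the first two steps of a chain. Applied to the reversed chain, it also controls the last two.

\begin{theorem}\label{thm:sharp}
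Let $\sigma$ be any reference measure.
\begin{enumerate}[label=(\alph*)]
    \item No chain of four optimal maps represents $-\Id$.
    \item There is $F\in L^2(\sigma;\R^d)$ that no chain of five uniquely optimal maps represents.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $T_1,\dots,T_4$ represents $-\Id$. Then $T_1$ is invertible, and we use the notation of Corollary \ref{cor:cont}. Fix $x_0\in E\cap\Omega$, and put $p=T_1(x_0)$ and $z_0=z(x_0)$. By continuity on $E$, the field $z$ is essentially bounded on an open ball $U\subset\Omega$ about $x_0$. By Lemma \ref{lem:div}, it has nonnegative divergence on $U$.

The reversed chain starts from a reference measure on $-\Omega$. By \eqref{eq:reverse}, $S_3\circ S_4(y)=z(-y)$ a.e. So Lemma \ref{lem:div} also shows that $y\mapsto z(-y)$ has nonnegative divergence on $-U$. The substitution $y=-x$ reverses the sign in \eqref{eq:div}. We conclude that
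\begin{equation}\label{eq:free}
    \int\ip{z-z_0}{\nabla\eta}\,dx=\int\ip{z}{\nabla\eta}\,dx=0
\end{equation}
for every test function $\eta$ on $U$.

The convex function $g(x)=\varphi(x)+\varphi^*(p)-\ip{p}{x}$ is nonnegative. It vanishes only at $x_0$, because $\partial\varphi^*(p)=\{x_0\}$. Hence $\eta=(\tau-g)_+$ is a test function on $U$ for small $\tau>0$, and \eqref{eq:free} becomes
\[
    \int_{\{g<\tau\}}\ip{z(x)-z_0}{T_1(x)-p}\,dx=0.
\]
With $q=T_1(x)$, the integrand is the sum of two nonnegative terms,
\[
    \big[w(q)-w(p)-\ip{z_0}{q-p}\big]+\big[w(p)-w(q)-\ip{z(x)}{p-q}\big].
\]
The second term therefore vanishes a.e.\ on $\{g<\tau\}$. Where it vanishes, $z(x)$ belongs to $\partial w(p)=\{z_0\}$. Thus $z$ is a.e.\ constant near $x_0$, and so is $T_4\circ T_3\circ z=-\Id$, a contradiction.

\item We first construct $F$. Enumerate as $(U_n,V_n)_{n\geq1}$ all pairs of open balls in $\Omega$ with rational centers and radii. Inductively, choose a nowhere dense compact set $K_n\subset U_n$ of positive measure and a vector $a_n$ with $K_n'=K_n+a_n\subset V_n$, such that all the sets $K_n,K_n'$ are disjoint and
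\[
    |a_n|^2\,\sigma(K_n\cup K_n')\leq2^{-n}.
\]
This is possible because the complement of the earlier sets is open and dense, and $K_n$ may be taken as small as we like. Let $F$ exchange $K_n$ and $K_n'$ by translation for every $n$, and fix all other points. Then $F\in L^2(\sigma;\R^d)$ is an involution of $\Omega$ that preserves Lebesgue measure, so $F_\sharp\sigma$ is also a reference measure on $\Omega$. By construction,
\begin{equation}\label{eq:dense}
    \sigma\big(U\cap F^{-1}(V)\big)>0\qquad\text{for all nonempty open }U,V\subset\Omega.
\end{equation}

Let $T_1,\dots,T_5$ be any chain representing $F$, and let $\psi$ be a potential of $T_3$. By Corollary \ref{cor:cont}, applied to the chain and to its reversal, the maps $z=T_2\circ T_1$ and $\zeta=S_4\circ S_5$ are continuous on sets $E,E'\subset\Omega$ of full measure. By \eqref{eq:reverse}, almost every $x$ satisfies
\begin{equation}\label{eq:middle}
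    x\in E,\qquad F(x)\in E',\qquad\zeta(F(x))=T_3(z(x))\in\partial\psi(z(x)).
\end{equation}
Take any $x\in E$ and $y\in E'$. By \eqref{eq:dense}, there are points $x_n$ satisfying \eqref{eq:middle} with $x_n\to x$ and $F(x_n)\to y$. Since the graph of $\partial\psi$ is closed, $\zeta(y)\in\partial\psi(z(x))$.

It follows that the product measure $\rho_2\otimes\rho_3$ is concentrated on the graph of $\partial\psi$, and so it is optimal by Theorem \ref{thm:KS}. As $F$ is not a.e.\ constant, $\rho_3$ is not a point mass, and the product measure is not induced by a map. Hence $T_3$ is not uniquely optimal. \qedhere
\end{enumerate}
\end{proof}

Theorems \ref{thm:exact} and \ref{thm:sharp} complete Table \ref{table:depth}. For the narrower problem of factoring continuous maps with almost everywhere differentiable potentials, they show that the minimal length is five or six. We do not determine which.

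\end{document}
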